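# Noncomputable Moduli of Continuity for Selections of Solutions of Uniformly Regular Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Arutyunov, Izmailov and Zhukovskiy proved that a locally Lipschitzian mapping from $\mathbb R^n$ to $\mathbb R^s$ with uniformly surjective generalized Jacobians has a continuous right inverse. We ask how far this continuity can be quantified, over all mappings whose covering constants exceed 1 and which have a prescribed concave modulus of continuity $\omega(r)\ge 2r$. Right inverses with a common modulus of continuity on the unit ball always exist, and this modulus is Hölderian when $\omega$ is Lipschitzian. However, let $s\ge3$, $n\ge s+7$, and let $\omega$ be computable and not Lipschitzian. Then every common modulus tends to zero more slowly than every computable one, even for infinitely smooth mappings. Three equations are necessary for this lower bound: for two equations we give an explicit estimate at each prescribed accuracy.

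**Keywords** Nonlinear equation · Clarke's generalized Jacobian · Global inverse function theorem · Modulus of continuity · Noncomputability · Homology surgery

**Mathematics Subject Classification** 47J07 · 49J52 · 58C15 · 57R67 · 03D80

## 1 Introduction

Hadamard's theorem, and its extension to locally Lipschitzian mappings by Pourciau [2], are quantitative. A uniform bound on the inverses of the Jacobians is also a Lipschitz constant for the inverse mapping.

For systems with fewer equations than unknowns, Arutyunov, Izmailov and Zhukovskiy [1] obtained semilocal and global counterparts of these theorems. Their right inverse satisfies a linear estimate at one point, but elsewhere it is only asserted to be continuous. Related results on solvability and on continuous right inverses of differentiable mappings can be found in [3–5]. To our knowledge, it has not been determined what modulus of continuity can be guaranteed in the global theorem of [1].

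Some a priori control of the mapping is needed for this question to make sense (Section 2). In Section 4 we show that any modulus of continuity of the mapping suffices, and that a Lipschitz bound gives a Hölder estimate on balls. The proof uses compactness and gives no formula. For two equations, Section 5 provides an explicit bound at each prescribed accuracy.

The main result, Theorem 6.1, says that no formula exists in general. Suppose there are at least three equations, and at least seven more unknowns than equations. If the Lipschitz bound is relaxed to any computable non-Lipschitzian modulus, for instance by a logarithmic factor, then the best guarantee for the right inverse becomes worse than every computable one. The examples are infinitely smooth, so this obstruction is different from the question about local Lipschitzian selections raised in [1].

The idea that a bound obtained by compactness can outgrow all computable functions, because spheres are algorithmically unrecognizable, is due to Nabutovsky [6]. The difficulty in applying it here is that a right inverse obeys no boundary condition and can go around a localized obstacle. We therefore make the obstacle periodic and force the right inverse to sweep across a full period. The obstacle is built by the homology surgery of Cappell and Shaneson [7], in the spirit of the work of Hausmann and Vogel [8] on reversing the plus construction.

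## 2 Formal Problem Setting

Norms are Euclidean, $B^n(x,r)$ is a closed ball, $a_+:=\max\{a,0\}$, and $\mathbb T^m:=\mathbb R^m/\mathbb Z^m$. Smooth means $C^\infty$. Clarke's generalized Jacobian [9] is denoted by $\partial f(x)$. For a linear operator $A:\mathbb R^n\to\mathbb R^s$, let $\operatorname{cov}(A)$ be the largest $\alpha\ge0$ with $B^s(0,\alpha)\subset AB^n(0,1)$. For a compact set of operators, $\operatorname{cov}$ is the minimum over the set.

Our starting point is the following result [1, Theorem 6.1].

**Theorem 2.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, let $\inf_x\operatorname{cov}(\partial f(x))>k>0$, and let $\bar x\in\mathbb R^n$. Then $f$ has a continuous right inverse $x(\cdot)$ on $\mathbb R^s$ with $|x(y)-\bar x|\le|y-f(\bar x)|/k$ for all $y$.*

These assumptions alone give no modulus of continuity.

*Example 2.1* Take a smooth $\chi$ supported in $(1,3)$, with $\chi(2)>0$ and $|\chi'|\le1/2$. For $\ell\in\mathbb N$, define $f:\mathbb R^2\times\mathbb R\to\mathbb R^2$ in polar coordinates by
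$$(\varrho,\theta,u)\mapsto\bigl(\varrho+\chi(\varrho)\sin(\ell(u+\theta)),\ \theta\bigr).$$
Varying $\varrho$ and $\theta$ with $u+\theta$ fixed shows that $\operatorname{cov}(f')$ has a positive lower bound independent of $\ell$. For any continuous right inverse, the phase $\ell(u+\theta)$ increases by $2\pi\ell$ along the circle of radius 2. Hence $\varrho$ oscillates at least $\ell$ times between two fixed distinct values.

By a *modulus* we mean a continuous concave function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(r)\ge2r$. It is *computable* if its values at rational points can be computed to any precision. A mapping $f$ is *$\omega$-continuous* if $|f(x)-f(x')|\le\omega(|x-x'|)$ for all $x,x'$; we use the same term for multiples of $\omega$. Every uniformly continuous mapping on $\mathbb R^n$ is $\omega$-continuous for some modulus.

Let $\mathcal F(n,s,\omega)$ be the class of locally Lipschitzian $\omega$-continuous mappings $f:\mathbb R^n\to\mathbb R^s$ such that
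$$\operatorname{cov}(\partial f(x))>1\quad\forall\,x\in\mathbb R^n.$$
Call a mapping $x(\cdot)$ *$(j,N)$-continuous* if
$$|y-y'|\le1/N\ \Longrightarrow\ |x(y)-x(y')|\le1/j.$$
Let $N(j)=N_{n,s,\omega}(j)$ be the least positive integer $N$ such that every $f\in\mathcal F(n,s,\omega)$ has a right inverse on $B^s(0,1)$ that is continuous and $(j,N)$-continuous. The right inverse is allowed to depend on $j$. We ask whether $N(j)$ is finite, and how fast it grows.

By concavity, either $\omega(r)\le Lr$ for some $L$, or $\omega(r)/r\to\infty$ as $r\to0$. Examples of the second kind are $2r+r^\beta$ with $0<\beta<1$, and $2r+r\log(1+1/r)$.

## 3 Preliminaries

The tools collected here are used only in Section 6. A *machine* is a Turing machine run on the empty input. The first result is the group-theoretic part of Novikov's unrecognizability theorem; see [10, Section 10] and [11, Appendix]. It follows from the Adian–Rabin construction by passing to universal central extensions.

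**Theorem 3.1** *From a machine one can compute a finite presentation of a group $G$ with $H_1(G)=H_2(G)=0$, which is trivial if and only if the machine halts.*

If $G$ has $m$ generators, replace it by the free product of $2m$ copies of itself. This preserves the stated properties. Let $c$ be a product of one generator from each copy, with each of the $m$ generators used twice. If the machine does not halt, then $c$ reduces to a cyclically reduced word of length at least two in the free product, so it has infinite order. Set
$$\Gamma:=\langle a,b,G\mid[a,b]=c\rangle,$$
and let $q:\Gamma\to\mathbb Z^2$ send $a,b$ to the standard basis and $G$ to zero.

**Lemma 3.1** *If the machine does not halt, then for every homomorphism $\psi:\mathbb Z^2\to\Gamma$ the image of $q\psi$ is cyclic.*

*Proof* The group $\Gamma$ is the amalgam of the free group $\langle a,b\rangle$ and $G$ over $\langle c\rangle\cong\mathbb Z$. Consider the action of $\psi(\mathbb Z^2)$ on its Bass–Serre tree [12].

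If both generators have fixed vertices, then they have a common one, since they commute. So $\psi(\mathbb Z^2)$ is conjugate into the free group, where it is cyclic, or into $G\subset\ker q$.

Otherwise, $\psi(\mathbb Z^2)$ acts by translations on the axis of a hyperbolic element. The kernel of this action fixes an edge, so it lies in $\ker q$. The quotient by this kernel is cyclic. □

We need the following classical facts about smooth manifolds.

**Theorem 3.2**

(a) *Every homology 6-sphere bounds a compact contractible manifold* [13, Theorem 3], [14].

(b) *Oriented homotopy 7-spheres form a group under connected sum. A compact contractible 7-manifold with simply connected boundary is diffeomorphic to a disc* [14, 15].

(c) *A closed manifold homotopy equivalent to $\mathbb T^7$ has a finite cover diffeomorphic to $\mathbb T^7$* [16, Section 15A], [17, Appendix].

(d) *Every h-cobordism on $\mathbb T^7$ is a product. (This is the s-cobordism theorem combined with $\operatorname{Wh}(\mathbb Z^7)=0$; see* [18].*)*

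Put $\Lambda:=\mathbb Z[\mathbb Z^7]$. For a space mapped to $\mathbb T^7$, its $\Lambda$-homology is the integral homology of the induced $\mathbb Z^7$-cover.

**Theorem 3.3** *Let $Y$ be a finite connected complex, and let $p:Y\to\mathbb T^7$ be surjective on $\pi_1$ and bijective on $\Lambda$-homology. Let $\varphi:M\to Y$ be a map of a closed stably framed 7-manifold such that $p\varphi$ is framed bordant to the identity of $\mathbb T^7$. Then $\varphi$ is framed bordant to a 3-connected map $F\to Y$ that is bijective on $\Lambda$-homology.*

This is a special case of the odd-dimensional theorem of Cappell and Shaneson [7, Chapter I, Section 2]; see also [19, Sections 2.4 and 7.7]. In odd dimensions their obstruction is detected in the Wall group $L_7(\Lambda)$, where it equals the ordinary surgery obstruction of $p\varphi$. The latter vanishes by the bordism assumption. Once the map has been made 3-connected, only surgeries on 3-spheres are used, and they keep it 3-connected.

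Finally, first-order statements about the ordered field $\mathbb R$ with rational coefficients are decidable. Compact semialgebraic sets defined over $\mathbb Q$ can be triangulated algorithmically. For both facts see [20].

## 4 Uniform Inverse Function Theorem

**Theorem 4.1** *Let $\omega$ be a modulus and $k\in(0,1)$. For every $f\in\mathcal F(n,s,\omega)$ there is a continuous mapping $\Xi:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ such that*
$$f(\Xi(x,y))=y,\qquad|\Xi(x,y)-x|\le|f(x)-y|/k\qquad\forall\,x,y.\tag{1}$$
*On each set $\{(x,y):|f(x)-y|\le R\}$, the mapping $\Xi$ has a modulus of continuity depending only on $n,s,\omega,k,R$. In particular, $N(j)<\infty$.*

*If $\omega(r)\le Lr$, then there are $\alpha,C>0$, depending only on $n,s,L,k$, such that*
$$|\Xi(z)-\Xi(z')|\le CR^{1-\alpha}|z-z'|^\alpha$$
*for $z,z'$ in that set with $|z-z'|\le2R$. In this case $N(j)$ grows at most polynomially.*

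After rescaling $f$, the selection $\Xi(\bar x,\cdot)$ satisfies the estimate of Theorem 2.1 with the same constant. The proof rests on the following lemma, which reduces the residual at a single scale.

**Lemma 4.1** *For $\varepsilon\in(0,1/4]$ there is $M=M(n,s,\omega,\varepsilon)\ge2$ with the following property. For every $f\in\mathcal F(n,s,\omega)$ and $\theta>0$ there is $T:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ such that $(x,y)\mapsto(T(x,y),y)$ is $M$-Lipschitzian and*
$$|T(x,y)-x|\le(|f(x)-y|-\theta+\varepsilon)_+,\tag{2}$$
$$|f(x)-y|\le\theta+3/2\ \Longrightarrow\ |f(T(x,y))-y|\le\theta+\varepsilon.\tag{3}$$

*Proof* Put $R_0:=\sqrt n+3$. Colour $\mathbb Z^n$ with $m=m(n)$ colours so that balls $B^n(a,R_0+2)$ whose centres have the same colour are disjoint. Put $\eta:=\varepsilon/(2m+1)$.

1\. The mappings $f(a+\cdot)-f(a)$, for all $f$ and $a$, form a totally bounded set in the uniform metric on $B^n(0,R_0+2)$. Sufficiently fine mollifications $p$ of any one of them satisfy $\operatorname{cov}(p')>1$ on this ball, because $\partial f$ is upper semicontinuous and convex-valued. Hence there is a finite list of smooth mappings $p$ with $\operatorname{cov}(p')>1$ on the ball, such that each $f(a+\cdot)-f(a)$ is within $\eta$ of some member $p_a$ there. The list depends only on $n,s,\omega,\varepsilon$.

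2\. We use the classical lifting equation, as in [3]. For $p$ in the list, $|x|\le R_0$ and $|v|\le2$, let $\Phi_p(x,v)$ be the value at time 1 of the solution of
$$\dot z=p'(z)^*(p'(z)p'(z)^*)^{-1}v,\qquad z(0)=x.$$
Then $\Phi_p$ is Lipschitzian, $|\Phi_p(x,v)-x|\le|v|$, and $p(\Phi_p(x,v))=p(x)+v$.

Let $P_r$ be the metric projection onto $B^s(0,r)$. For $|x|\le R_0$ define $S_p(x,y):=\Phi_p(x,v)$, where
$$v:=\min\{1,R_0-|x|\}\,(P_{\theta+2}-P_\theta)(y-p(x)).$$
For $|x|>R_0$ put $S_p(x,y):=x$. The Lipschitz constant of $S_p$ is bounded independently of $\theta$.

For each colour, consider the mapping equal to $a+S_{p_a}(x-a,y-f(a))$ on each ball $B^n(a,R_0)$ of that colour, and to $x$ elsewhere. Let $T$ be the composition of these $m$ mappings, with $y$ held fixed. The Lipschitz bound follows from the finiteness of the list.

3\. Let $e_i$ be the residual $|f(\cdot)-y|$ after $i$ steps. Let $\tau_i$ be the length of the vector $v$ used in step $i$, or zero if none is used. This step moves the point by at most $\tau_i$. Comparison with $p_a$ gives
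$$e_i\le e_{i-1}-\tau_i+2\eta,\qquad\text{and}\qquad e_i\ge\theta-\eta\ \text{ if }\tau_i>0.$$
Summing up to the last step with $\tau_i>0$ yields $\sum\tau_i\le(e_0-\theta+\varepsilon)_+$, which proves (2).

If $e_0\le\theta+3/2$, then $\sum\tau_i\le2$. All intermediate points thus lie in $B^n(a,R_0-1)$, where $a$ is a lattice point nearest to $x$. At the step with the colour of $a$, the residual measured with $p_a$ is at most $\theta+2$ beforehand, and so at most $\theta$ afterwards. Each later step adds at most $2\eta$ to the true residual. This proves (3). □

*Proof of Theorem 4.1* Fix $\varepsilon\in(0,1/4]$ with $1+4\varepsilon\le1/k$. For $j\in\mathbb Z$ put
$$\theta_j:=(1+\varepsilon)^{-j},\qquad r_j:=\varepsilon\theta_j=\theta_{j-1}-\theta_j.$$
Apply Lemma 4.1 with $\theta=1/\varepsilon$ to $f(r_j\,\cdot)/r_j$, whose modulus is $\omega(r_j\,\cdot)/r_j$, and scale back. We obtain mappings $T_j$, with Lipschitz constants $M_j$ independent of $f$, such that
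$$|T_j(x,y)-x|\le(|f(x)-y|-\theta_j+\varepsilon r_j)_+.$$
Moreover, $T_j$ turns a residual not exceeding $\theta_{j-1}+\varepsilon r_{j-1}$ into one not exceeding $\theta_j+\varepsilon r_j$.

Let $e:=|f(x)-y|$. Put $x_j:=x$ as long as $e\le(1-\varepsilon^2)\theta_j$, and $x_j:=T_j(x_{j-1},y)$ afterwards. The latter formula then holds for all $j$. By induction, the residual of $x_j$ is at most $\theta_j+\varepsilon r_j$, and
$$|x_j-x_{j-1}|\le r_j+\varepsilon r_{j-1}+\varepsilon r_j\le2r_j.$$
So $x_j$ converges to a solution $\Xi(x,y)$, and $|\Xi(x,y)-x_j|\le2\theta_j$.

If $e=0$, then $\Xi(x,y)=x$. Otherwise let $J$ be the first index with $e>(1-\varepsilon^2)\theta_J$. Then $\theta_{J-1}\le2e$, and
$$|\Xi(x,y)-x|\le e-\theta_J+\varepsilon r_J+\sum_{j>J}(r_j+\varepsilon r_{j-1}+\varepsilon r_j)=e+2\varepsilon\theta_{J-1}\le e/k.$$

Let $I$ be the last index with $(1-\varepsilon^2)\theta_I\ge R$. On the set where $e\le R$ we have $x_I=x$. Therefore, on this set,
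$$|\Xi(z)-\Xi(z')|\le M_{I+1}\cdots M_{I+i}\,|z-z'|+8R(1+\varepsilon)^{-i}\qquad\forall\,i\ge0.$$
This gives the common modulus, and also the continuity of $\Xi$.

If $\omega(r)\le Lr$, all $M_j$ can be taken equal to one number $M$. Choosing the largest $i$ with $(M(1+\varepsilon))^i|z-z'|\le2R$ gives the Hölder estimate with $\alpha=\log(1+\varepsilon)/\log(M(1+\varepsilon))$. The claims about $N(j)$ follow by using $\Xi(\bar x,\cdot)$ with $f(\bar x)=0$. □

*Remark 4.1* If $s=n$ or $s=1$, then $N(j)\le j$. For $s=n$ the mapping $f$ is invertible [2], and (1), valid for every $k<1$, makes its inverse 1-Lipschitzian. For $s=1$, apply $\Xi$ successively along a grid on the line, and pass to a subsequential limit as the mesh tends to 0 and $k\to1$.

## 5 Explicit Estimate for Two Equations

**Theorem 5.1** *Let $s=2$, and let $\ell\in\mathbb N$ satisfy $128\,\omega(\omega(1/\ell))\le1/j$. Then $N(j)\le\ell^{C\ell}$, where $C$ depends only on $n$. In particular, $N$ has a computable upper bound whenever $\omega$ is computable.*

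*Proof* Take $\Xi$ with $k=1/2$, and put $r:=1/\ell$. A *chain of length $M$ at height $h$* is a sequence $x_0,\dots,x_M$ with
$$f(x_a)=(-1+2a/M,\ h),\qquad|x_{a+1}-x_a|\le r.$$
Successive applications of $\Xi$ give a chain of length $16\ell$ at height $-1$.

Given a chain of length $M\ge16\ell$ at height $h$, put $y_a:=f(x_a)+(0,r)$ and $x_a':=\Xi(x_a,y_a)$. Then $|x_a'-x_a|\le2r$ and $|x'_{a+1}-x'_a|\le5r$. The image of the segment $[x_a',x_{a+1}']$ under $\Xi(\cdot,y_a)$ is a path in $f^{-1}(y_a)\cap B^n(x'_a,13\omega(r))$. It starts at $x'_a$ and ends within $r/4$ of $x'_{a+1}$.

Join its endpoints by a sequence of its points with steps at most $r/2$, using as few terms as possible. Nonconsecutive terms are then more than $r/2$ apart. Since $\omega(r)\le1$, comparison of volumes bounds the number of terms by $\mu:=(C_0\ell)^n$, with an absolute integer $C_0$. Repeating terms if necessary, write the sequence as $z_0,\dots,z_{\mu-1}$.

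Replace $z_b$ by $\Xi(z_b,\,y_a+(2b/(\mu M),0))$. This moves it by at most $r/4$. Doing so for all $a$, and appending $x'_M$, gives a chain of length $\mu M$ at height $h+r$. Its points from $x'_a$ to $x'_{a+1}$ lie within $15\omega(r)$ of $x_a$.

After $2\ell$ such steps we reach height 1. Interpolate linearly along each chain, and then between consecutive heights. This gives $\varphi:[-1,1]^2\to\mathbb R^n$ with Lipschitz constant at most $8\mu^{2\ell}+16\ell$, and
$$|f(\varphi(y))-y|\le\omega(15\omega(r))+2r\le16\,\omega(\omega(r)).$$
The continuous right inverse $y\mapsto\Xi(\varphi(y),y)$ is therefore within $1/(4j)$ of $\varphi$. Hence $N(j)\le2j(8\mu^{2\ell}+16\ell)$. Since $\ell\ge512j$, the claim follows. □

## 6 Noncomputable Lower Bound for Three or More Equations

**Theorem 6.1** *Let $s\ge3$ and $n\ge s+7$. Let $\omega$ be a computable modulus with $\omega(r)/r\to\infty$ as $r\to0$.*

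(a) *For every computable $D:\mathbb N\to\mathbb N$ and all sufficiently large $j$, some smooth $f\in\mathcal F(n,s,\omega)$ has no $(j,D(j))$-continuous right inverse on $B^s(0,1)$. Thus $N$ eventually exceeds every computable function.*

(b) *There is a single smooth $f\in\mathcal F(n,s,\omega)$ with the following two properties. It has a uniformly continuous right inverse on $\mathbb R^s$. For every computable $D$ and all sufficiently large $j$, none of its right inverses on $\mathbb R^s$ is $(j,D(j))$-continuous.*

The plan is to attach to each machine a periodic function with conical singularities. If the machine halts, the singularities can be removed at a tiny scale, which gives a mapping in $\mathcal F(n,s,\omega)$. A right inverse of this mapping then yields a finite certificate of halting, whose size is controlled by the continuity of the right inverse.

Write points of $\mathbb R^8$ as $z=(u,t)$ with $u\in\mathbb R^7$, and identify $\mathbb R^2$ with the first coordinate plane. Functions that are $\mathbb Z^7$-periodic in $u$ are also regarded as functions on $\mathbb T^7\times\mathbb R$. Fix a machine, with $G,c,\Gamma,q$ as in Section 3. A continuous function $g:\mathbb T^7\times\mathbb R\to\mathbb R$ is a *model* if it has the following properties.

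- **(M1)** $g(u,t)=t$ for $|t|\ge1$, and $|g(u,t)|<1$ for $|t|<1$.
- **(M2)** Outside a finite set of *singular points*, $g$ is $C^1$ and $\nabla g\ne0$.
- **(M3)** At each singular point $a$ we have $|g(a)|=1/2$, and $g(a+rv)=g(a)+rh_a(v)$ for $v\in S^7$ and small $r\ge0$. Here $h_a$ is smooth, and $h_a^{-1}(0)$ is a homology 6-sphere with fundamental group $G$.
- **(M4)** The set $Z_g:=g^{-1}(0)$ is connected. There are an integer $d\ge1$ and a homomorphism $\kappa:\pi_1(Z_g)\to\Gamma$ with $q\kappa=d\cdot\mathrm{pr}$, where $\mathrm{pr}:\pi_1(Z_g)\to\mathbb Z^2$ is induced by the projection onto the first two circles.

By (M2), zero is a regular value of each $h_a$. By compactness and homogeneity, there is an integer $K\ge2$ such that, outside the singular points,
$$1/K\le|\nabla g|\le K.\tag{4}$$

**Lemma 6.1** *Every machine has a model. It can be chosen to have rational singular points, and to equal $t$ on a neighbourhood of $\{|t|\ge1\}$.*

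*Proof* 1\. *A homology torus.* Since $H_2(G)=0$, Hopf's theorem shows that the second homology group of a presentation complex of $G$ has a basis of spherical classes. Attach 3-cells along this basis. This gives a finite acyclic 3-complex $X$ with $\pi_1(X)=G$, which we may take to be simplicial.

Attach to $X$ a 2-torus with an open disc removed, along a loop representing $c$. The resulting complex $S$ has fundamental group $\Gamma$. Collapsing $X$ gives a map $S\to\mathbb T^2$ inducing $q$. Since $X$ is acyclic, the product map
$$p:Y:=S\times\mathbb T^5\to\mathbb T^7$$
is bijective on $\Lambda$-homology.

The loop $c$ bounds an oriented surface mapped into $X$. Together with the punctured torus, this gives a map of a closed surface $\Sigma$ to $S$. The composite $\Sigma\to\mathbb T^2$ collapses the extra handles. Embed $\Sigma$ in $\mathbb T^2\times(0,\infty)$ as a horizontal torus with small handles attached. The region below it is a framed bordism from this composite to the identity.

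Multiply by $\mathbb T^5$ and apply Theorem 3.3. We obtain a closed 7-manifold $F$ and a 3-connected map $F\to Y$. In particular $\pi_1(F)=\Gamma\times\mathbb Z^5$, and the $\mathbb Z^7$-cover of $F$ is acyclic.

2\. *A conical singularity.* By 3-connectedness, the inclusion $X\to Y$ lifts to $F$ up to homotopy. By general position, the lift may be taken to be an embedding. Let $A\subset F$ be a smooth regular neighbourhood of its image. Then $A$ is acyclic, so $\partial A$ is a homology 6-sphere. Since $X$ has codimension at least three, $\pi_1(\partial A)\cong\pi_1(A)=G$.

By Theorem 3.2(a), $\partial A$ bounds a contractible manifold $B$. The union $A\cup B$ is a homotopy 7-sphere. By Theorem 3.2(b), after a connected sum inside $B$ we may assume that $A\cup B=S^7$.

Choose a smooth $h:S^7\to\mathbb R$ with $\{h\le0\}=A$, for which an interval $[-b,b]$ consists of regular values. Put
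$$H(rv):=rh(v),\qquad Q:=\{z\in\mathbb R^8:|z|\le1,\ |H(z)|\le b\}.$$
The set $Q$ is star-shaped. Its bottom $\{H=-b\}$ is a copy of $A$, and its top is a copy of $B$. Its side $\{|z|=1\}$ is $\partial A\times[-b,b]$, with $H$ as the second coordinate.

Glue $(F\setminus\operatorname{int}A)\times[-b,b]$ to this side, using collars tangent to the levels, and extend $H$ as the second coordinate. We obtain a cobordism $W$ from $F$ to
$$F^+:=(F\setminus\operatorname{int}A)\cup B.$$
On $W$, the function $H$ is smooth and has no critical points, apart from the vertex of $Q$.

3\. *Identification of the ambient space.* The cobordism $W$ deformation retracts onto $F\cup_AQ$. Thus $\pi_1(W)$ is obtained from $\Gamma\times\mathbb Z^5$ by killing $G$, and equals $\mathbb Z^7$. Also $H_*(W,F;\Lambda)=H_*(Q,A;\Lambda)=0$. So the universal cover of $W$ is acyclic, and $W\simeq\mathbb T^7$.

Likewise, $W$ deformation retracts onto $F^+\cup_BQ$. Since $B$ and $Q$ are contractible, the inclusion $F^+\subset W$ is a homotopy equivalence.

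Let $W':=W\cup_FW$. By the van Kampen and Mayer–Vietoris theorems, $\pi_1(W')=\mathbb Z^7$ and the universal cover of $W'$ is acyclic. Hence $W'$ is an h-cobordism between two copies of the homotopy torus $F^+$.

By Theorem 3.2(c,d), for some $d\ge1$ the cover of $W'$ corresponding to $d\mathbb Z^7$ is diffeomorphic to $\mathbb T^7\times[-1,1]$. Composing with a linear automorphism of $\mathbb T^7$, we make the induced isomorphism $d\mathbb Z^7\to\mathbb Z^7$ equal to division by $d$.

4\. *The function.* Take $(H+b)/(2b)$ on one copy of $W$ and its negative on the other, the copies being glued with this function as the collar coordinate. Let $g$ be the lift to $\mathbb T^7\times[-1,1]$. By uniqueness of collars, we may assume that $g=t$ near the boundary. Extend $g$ by $t$.

At each of the finitely many vertices, $g$ is conical in some smooth chart. A diffeomorphism supported near the vertices makes these charts affine near their centres, and makes the centres rational. This gives (M1)–(M3).

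Finally, $Z_g$ is a connected cover of $F$. The composite $\kappa:\pi_1(Z_g)\subset\Gamma\times\mathbb Z^5\to\Gamma$ satisfies (M4). □

Call a model *rational* if its restriction to $[0,1]^7\times[-1,1]$ is semialgebraic over $\mathbb Q$, its singular points are rational, and the functions $h_a$ are polynomials with rational coefficients.

**Lemma 6.2** *From a machine one can compute a rational model $g$ and an integer $K\ge2$ satisfying (4).*

*Proof* We first show that a rational model exists. Take $g$ from Lemma 6.1. Take a periodic $C^1$ partition of unity $\{\chi_i\}$ consisting of tensor-product quadratic splines on a sufficiently fine rational grid. On the support of $\chi_i$, define $g_i$ as follows:

- if the support meets $\{|t|\ge1\}$, put $g_i:=t$;
- if it contains a singular point $a$, use the formula in (M3), with $h_a$ replaced by a $C^1$-close rational polynomial depending only on $a$;
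- otherwise, let $g_i$ be a rational polynomial $C^1$-close to $g$.

Then $\sum\chi_ig_i-g$ and its gradient can be made uniformly as small as we wish. Conditions (M1) and (M2) persist. The regular zero sets in (M3) and (M4) change only by isotopies. So $\sum\chi_ig_i$ is a rational model.

Now enumerate all finite descriptions of candidates. Conditions (M1), (M2) and the formulas in (M3) are first-order statements, hence decidable. Realize each circle piecewise linearly as the boundary of a square. Then $Z_g$, like the sets $h_a^{-1}(0)$, is compact and semialgebraic. By triangulation we can compute their homology groups, presentations of their fundamental groups, and the homomorphism $\mathrm{pr}$.

If the required isomorphisms with $G$ and the pair $(d,\kappa)$ exist, they can be found by enumerating images of generators and consequences of relations. Run these searches in parallel over all candidates. One of them terminates and yields a rational model. Finally, (4) is decidable for each $K$. □

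Fix this $g$ and $K$. An *$m$-grid* is a mapping $w:\mathbb Z^2\to\mathbb R^8$ such that, for all $p,p',e\in\mathbb Z^2$,
$$w(p+me)=w(p)+e,\qquad|g(w(p))|\le\tfrac18,$$
$$|w(p)-w(p')|\le\tfrac1{8K}\quad\text{if }|p-p'|\le\sqrt2.$$

**Lemma 6.3** *Given a machine and $m$, one can decide whether an $m$-grid exists. If it does, the machine halts.*

*Proof* A grid is determined by $m^2$ points. After a translation by $\mathbb Z^7$, these lie in a box of known size, on which $g$ is semialgebraic. So existence is a first-order statement.

Extend a grid affinely over the standard triangulation of $\mathbb R^2$. By (4), $|g|\le1/4$ on the image. We get a map from $\mathbb R^2/m\mathbb Z^2$ to $\{|g|\le1/4\}\subset\mathbb T^7\times\mathbb R$.

This compact set contains no singular or critical points of $g$, so it deformation retracts onto $Z_g$. Hence there is a homomorphism $\psi:\mathbb Z^2\to\pi_1(Z_g)$ with $\mathrm{pr}\circ\psi=\mathrm{id}$. The image of $q\kappa\psi$ is $d\mathbb Z^2$, which is not cyclic. By Lemma 3.1, the machine halts. □

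Let $\varepsilon_0>0$ be a small rational absolute constant, to be fixed in Lemma 6.5. By the assumptions on $\omega$, for every machine we can compute a rational $\sigma>0$ such that
$$320K\sigma\le\varepsilon_0,\qquad12K^2\sigma<\varepsilon_0\,\omega(\sigma).\tag{5}$$

**Lemma 6.4** *If the machine halts, there is a smooth function $\gamma:\mathbb R^8\to\mathbb R$, $\sigma\mathbb Z^7$-periodic in $u$, such that:*

(i) *$\gamma=t$ for $|t|\ge\varepsilon_0$, while $|\gamma-t|\le\varepsilon_0$ and $|\nabla\gamma|\ge9/10$ everywhere;*

(ii) *$\gamma-t$ is $\varepsilon_0\omega$-continuous;*

(iii) *$\gamma(z)=0$ implies $|g(z/\sigma)|\le1/8$.*

*Proof* 1\. *Removal of singularities.* Now $G$ is trivial. By the van Kampen and Mayer–Vietoris theorems, both sides of $h_a^{-1}(0)$ in $S^7$ are contractible. By Theorem 3.2(b) they are discs, so an ambient isotopy carries $\{h_a\ge0\}$ to the hemisphere $\{t\ge0\}$.

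Follow this isotopy by linear interpolation between two functions with the same signs and the same regular zero set. We obtain a smooth family $h^\lambda$, $0\le\lambda\le1$, with $h^0=t$ and $h^1=h_a$, each having zero as a regular value.

Let $\lambda(r)$ be smooth, equal to 0 near $r=0$ and to 1 for $r\ge1/2$. By taking a slowly varying function of $\log r$, we can make $\sup|r\lambda'(r)|$ arbitrarily small. The function $\widetilde H(rv):=rh^{\lambda(r)}(v)$ equals $t$ near the origin. Its gradient is
$$\bigl(h^\lambda+r\lambda'\,\partial_\lambda h^\lambda\bigr)v+\nabla_{S^7}h^\lambda.$$
Since $(h^\lambda)^2+|\nabla_{S^7}h^\lambda|^2$ has a positive minimum, this gradient is bounded away from zero when $\sup|r\lambda'|$ is small.

For small $\rho>0$, replace $g$ on each ball $B^8(a,\rho)$ by $g(a)+\rho\widetilde H((z-a)/\rho)$. The resulting periodic function $g_\rho$ is $C^1$, and
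$$1/C\le|\nabla g_\rho|\le C$$
with $C$ independent of $\rho$. We neither have nor need a bound on $C$.

2\. *Restoring the gradient bound.* Choose even continuous functions $\beta_0,\beta_1,\beta_2\ge0$ on $\mathbb R$ as follows:

- $\beta_0\le4/\varepsilon_0$ has integral 1 and is supported in $\{\varepsilon_0/4\le|t|\le\varepsilon_0/2\}$;
- $\beta_1\le K$ equals $K$ on $[-\sigma,\sigma]$, is supported in $[-2\sigma,2\sigma]$, and has integral at most $3K\sigma$;
- $\beta_2\le C$ equals $C$ within distance $C\rho\sigma$ of $\pm\sigma/2$, and vanishes beyond twice that distance.

For small $\rho$ we have $I:=\int(\beta_1+\beta_2)\le4K\sigma$. Put
$$\phi_\rho(t):=t+\int_0^t(\beta_1+\beta_2-I\beta_0),\qquad\gamma_\rho(z):=\phi_\rho(\sigma g_\rho(z/\sigma)).$$
By (5), $\phi_\rho'\ge19/20$. Also $\gamma_\rho=t$ for $|t|\ge\varepsilon_0/2$, and $|\gamma_\rho-t|\le6K\sigma$.

Moreover, $|\nabla\gamma_\rho|\ge19/20$. Indeed, for $|t|\ge\sigma$ we have $\gamma_\rho=\phi_\rho(t)$. For $|t|<\sigma$, outside the modified balls, $\phi_\rho'\ge K$ compensates for (4). Inside these balls, $\phi_\rho'\ge C$ compensates for the bound $1/C$.

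3\. *The modulus.* Define $\gamma_0$ in the same way, using $g$ and $\beta_2=0$. The function $\gamma_0-t$ is $6K^2$-Lipschitzian and has oscillation at most $6K^2\sigma$. Concavity gives
$$\min\{r,\eta\}\le\frac{\eta}{\omega(\eta)}\,\omega(r)\qquad\forall\,r,\eta>0.\tag{6}$$
By (5) and (6) with $\eta=\sigma$, the function $\gamma_0-t$ is $(\varepsilon_0/2)\omega$-continuous.

As $\rho\to0$, the functions $\gamma_\rho-\gamma_0$ tend to zero uniformly, and their Lipschitz constants stay bounded. Since $\eta/\omega(\eta)\to0$, inequality (6) shows that $\gamma_\rho-\gamma_0$ is $(\varepsilon_0/2)\omega$-continuous for small $\rho$.

Finally, for small $\rho$ we have $|\gamma_\rho(z)|\ge\sigma/8$ wherever $|g(z/\sigma)|\ge1/8$. Fix such a $\rho$, and obtain $\gamma$ by mollifying $\gamma_\rho-t$ sufficiently finely. Mollification preserves (ii). It approximates the function and its gradient uniformly, which gives (i) and (iii). □

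The next lemma turns $\gamma$ into three equations. Going around a torus in the space of right-hand sides will shift the argument of $\gamma$ by one period. Put $J:=\lceil16K/\sigma\rceil$; this number is computable for every machine.

**Lemma 6.5** *If the machine halts, there is a smooth $f\in\mathcal F(n,s,\omega)$ with the following property. If $f$ has a $(J,N)$-continuous right inverse on $B^s(0,1)$, then a $32KN$-grid exists.*

*Proof* Let $\iota:\mathbb T^2\to\mathbb R^3$ be the usual parametrization of a fixed torus of revolution inside $B^3(0,1/2)$. It is $\pi$-Lipschitzian. Let $\nu$ be its unit normal, and let
$$E(\theta,t):=\iota(\theta)+t\nu(\theta),\qquad|t|\le t_0,$$
parametrize a thin tubular neighbourhood inside that ball. We require $2\varepsilon_0\le t_0$. For $(y,u)\in\mathbb R^3\times\mathbb R^7$ define
$$\widehat f(y,u):=\begin{cases}E\bigl(\theta,\gamma(u+\sigma\theta,t)\bigr)&\text{if }y=E(\theta,t),\ |t|\le t_0,\\ y&\text{otherwise.}\end{cases}$$
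By periodicity and (i), this mapping is well defined and smooth. Below, $C_1$ denotes absolute constants.

1\. *The modulus.* On the tube, the difference $\Delta(y,u):=\widehat f(y,u)-y$ equals $(\gamma(u+\sigma\theta,t)-t)\nu(\theta)$. It is bounded by $\varepsilon_0$ and supported where $|t|\le t_0/2$. By (ii) and concavity, $\Delta$ is $C_1\varepsilon_0\omega$-continuous. For small $\varepsilon_0$ it is thus $(\omega/12)$-continuous.

2\. *The covering constant.* Outside the tube, $\widehat f$ is a projection. Inside it, write a target vector as
$$v=\partial_\theta E(\theta,\gamma)\vartheta+\tau\nu(\theta).$$
The two summands are orthogonal. A preimage of $v$ under $\widehat f'$ is given by
$$\dot\theta=\vartheta,\qquad(\dot u+\sigma\vartheta,\ \dot t)=\tau\,\nabla\gamma/|\nabla\gamma|^2.$$
Since $|\gamma-t|\le\varepsilon_0$ and $\sigma\le\varepsilon_0$, its Euclidean length is at most
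$$\Bigl(|\partial_\theta E(\theta,\gamma)\vartheta|^2+\frac{\tau^2}{|\nabla\gamma|^2}\Bigr)^{1/2}+C_1\varepsilon_0|v|\le\Bigl(\frac{10}9+C_1\varepsilon_0\Bigr)|v|.$$
Fix $\varepsilon_0$ so small that this is at most $\frac43|v|$. Then $\operatorname{cov}(\widehat f')\ge3/4$.

With additional variables $y'\in\mathbb R^{s-3}$ and $u'\in\mathbb R^{n-s-7}$, put
$$f(y,y',u,u'):=\tfrac32\bigl(y+\Delta(y,u),\ y'\bigr).\tag{7}$$
Then $\operatorname{cov}(f')\ge9/8$. Since $\frac32(r+\omega(r)/6)\le\omega(r)$, we have $f\in\mathcal F(n,s,\omega)$. This would remain true if $\Delta$ were only $(\omega/6)$-continuous.

3\. *The grid.* Let $x(\cdot)$ be a $(J,N)$-continuous right inverse. By the form of $\widehat f$, the $(y,u)$-components of $x(\frac32\iota(\theta),0)$ are $E(\theta,t(\theta))$ and $u(\theta)$. Here $t(\cdot)$ and $u(\cdot)$ are $\mathbb Z^2$-periodic, and
$$\gamma(u(\theta)+\sigma\theta,\ t(\theta))=0.$$
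Let $m:=32KN$, and put
$$w(p):=\sigma^{-1}\bigl(u(\theta)+\sigma\theta,\ t(\theta)\bigr),\qquad\theta=p/m.$$
Then $w(p+me)=w(p)+e$, and $|g(w(p))|\le1/8$ by (iii).

If $|p-p'|\le\sqrt2$, the corresponding right-hand sides are at distance at most $7/m\le1/N$. The coordinate $t$ is the signed distance to the torus, so it is a 1-Lipschitzian function of $y$. Therefore
$$|w(p)-w(p')|\le\frac1{\sigma J}+\frac{\sqrt2}m\le\frac1{8K}.\qquad\square$$

*Proof of Theorem 6.1* (a) We may assume that $D$ is nondecreasing. Write $K_i,J_i$ for the numbers computed from machine $i$. They are defined whether or not it halts.

By Kleene's recursion theorem [21], a program may use its own code. Hence there is a computable sequence of machines $i(1),i(2),\dots$ with the following behaviour. Put
$$j_\ell:=\ell+\max_{\ell'\le\ell}J_{i(\ell')}.$$
Machine $i(\ell)$ computes $m:=32K_{i(\ell)}D(j_{\ell+1})$, decides whether its own model has an $m$-grid, and halts if and only if there is none.

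If there were an $m$-grid, this machine would not halt, contrary to Lemma 6.3. So there is none, and the machine halts. By Lemma 6.5, its mapping $f$ has no $(J_{i(\ell)},D(j_{\ell+1}))$-continuous right inverse on $B^s(0,1)$.

For $j_\ell\le j<j_{\ell+1}$ we have $j\ge J_{i(\ell)}$ and $D(j)\le D(j_{\ell+1})$. So $f$ has no $(j,D(j))$-continuous right inverse either. These intervals cover all $j\ge j_1$.

(b) For each halting machine $i$, let $\Delta_i$ be the perturbation from Lemma 6.5. Define $f$ by (7) with
$$\Delta(y,u):=\sum_{i\text{ halts}}\Delta_i\bigl(y-(2i,0,0),\,u\bigr).$$
The supports are disjoint and locally finite, so $f$ is smooth and $\operatorname{cov}(f')\ge9/8$. A difference of two values of $\Delta$ involves at most two summands, so $\Delta$ is $(\omega/6)$-continuous. Thus $f\in\mathcal F(n,s,\omega)$.

The mapping $(y,u)\mapsto y+\Delta(y,u)$ keeps $y$ in each translated tube, and leaves it unchanged outside the tubes. Step 3 of Lemma 6.5 therefore applies to every translated torus. The argument for (a) now gives the negative assertion.

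Finally, $f$ differs by a bounded mapping from a linear surjection. If $P$ is a linear right inverse of that surjection, then $|f(Py)-y|$ is bounded on $\mathbb R^s$. By Theorem 4.1, $y\mapsto\Xi(Py,y)$ is a uniformly continuous right inverse of $f$. □

*Remark 6.1* The lower bound does not require the right inverse to be calm or to pass through a given point. Since part (a) concerns the unit ball, it also limits quantitative versions of the semilocal theorem [1, Theorem 5.1]. Each individual example is smooth and has a right inverse that is Lipschitzian on every ball. What admits no computable estimate is uniformity: over the class in (a), and over $\mathbb R^s$ in (b).

## 7 Conclusions and Open Questions

For mappings with a prescribed modulus of continuity, the continuous selections of [1] can be chosen equicontinuous on balls, with no loss in the calmness constant. Under a Lipschitz bound they can be chosen Hölderian on balls.

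For $s\ge3$, $n\ge s+7$ and computable $\omega$, Theorems 4.1 and 6.1 give a dichotomy. Either $\omega$ is Lipschitzian and $N$ grows at most polynomially, or $N$ eventually exceeds every computable function. For $s\le2$ and computable $\omega$, the function $N$ always has a computable upper bound.

We do not know what happens for $s\ge3$ and $1\le n-s\le6$. The number seven comes from embedding a 3-complex by general position, and it need not be optimal. For two equations, the selection in Theorem 5.1 depends on the accuracy $j$, and we have not shown that one selection obeys a computable bound for all $j$ at once. It would also be of interest to find how the best Hölder exponent in Theorem 4.1 depends on $n$, $s$ and $L$.

## References

1. Arutyunov, A.V., Izmailov, A.F., Zhukovskiy, S.E.: Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl. **185**, 679–699 (2020)
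2. Pourciau, B.H.: Hadamard's theorem for locally Lipschitzian maps. J. Math. Anal. Appl. **85**, 279–285 (1982)
3. Arutyunov, A.V., Zhukovskiy, S.E.: Application of methods of ordinary differential equations to global inverse function theorems. Differential Equations **55**, 437–448 (2019)
4. Ekeland, I., Séré, É.: A local surjection theorem with continuous inverse in Banach spaces. arXiv:2309.16906 (2023)
5. Chitour, Y., Ji, Z., Trélat, E.: Hadamard–Lévy theorems for maps taking values in a finite dimensional space. arXiv:2510.11206 (2025)
6. Nabutovsky, A.: Non-recursive functions, knots "with thick ropes," and self-clenching "thick" hyperspheres. Comm. Pure Appl. Math. **48**, 381–428 (1995)
7. Cappell, S.E., Shaneson, J.L.: The codimension two placement problem and homology equivalent manifolds. Ann. of Math. **99**, 277–348 (1974)
8. Hausmann, J.-C., Vogel, P.: The plus construction and lifting maps from high dimensional manifolds. Proc. Sympos. Pure Math. **32**, Part 1, 67–76 (1978)
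9. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
10. Volodin, I.A., Kuznetsov, V.E., Fomenko, A.T.: The problem of discriminating algorithmically the standard three-dimensional sphere. Russian Math. Surveys **29**(5), 71–172 (1974)
11. Nabutovsky, A.: Einstein structures: existence versus uniqueness. Geom. Funct. Anal. **5**, 76–91 (1995)
12. Serre, J.-P.: Trees. Springer, Berlin (1980)
13. Kervaire, M.A.: Smooth homology spheres and their fundamental groups. Trans. Amer. Math. Soc. **144**, 67–72 (1969)
14. Kervaire, M.A., Milnor, J.W.: Groups of homotopy spheres: I. Ann. of Math. **77**, 504–537 (1963)
15. Milnor, J.: Lectures on the h-Cobordism Theorem. Princeton University Press, Princeton (1965)
16. Wall, C.T.C.: Surgery on Compact Manifolds. Second Edition. American Mathematical Society, Providence (1999)
17. Fisher, D., Kalinin, B., Spatzier, R.: Global rigidity of higher rank Anosov actions on tori and nilmanifolds. With an appendix by J.F. Davis. J. Amer. Math. Soc. **26**, 167–198 (2013)
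18. Milnor, J.: Whitehead torsion. Bull. Amer. Math. Soc. **72**, 358–426 (1966)
19. Ranicki, A.: Exact Sequences in the Algebraic Theory of Surgery. Princeton University Press, Princeton (1981)
20. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry. Second Edition. Springer, Berlin (2006)
21. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York (1967)
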